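# The Cost of Knowledge Sharing in Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semantics of Jiang, Zhang and Perrussel for alternating-time temporal logic, the members of a coalition pool their knowledge before they act. We ask how many bits this takes after $n$ rounds of a fixed finite game, for deterministic protocols in the worst case. We show that, already for coalitions of two, the cost can be prescribed up to a constant factor. It can be any efficiently computable nondecreasing function that grows at all scales no faster than $n^a$, for some $a<1/2$. It can also be any efficiently computable function whose growth at all scales is close enough to that of $n^\gamma$, for some $0<\gamma<1$. Thus there are finite games of cost $\Theta(\log^*n)$, $\Theta(2^{\sqrt{\log n}})$ and $\Theta(n^{1/\pi})$. We then determine all possible growth exponents: they are exactly the numbers in $[0,1]$ that are the limit superior of a computable sequence of rationals.

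## 1 Introduction

Alternating-time temporal logic (ATL) [2] describes what groups of agents can enforce. Under imperfect information, the answer depends on what the members of a group may tell each other. Jiang, Zhang and Perrussel [10] let them tell each other everything: a coalition that forms at some stage of a play acts on the distributed knowledge it has at that stage. This assumption preserves the usual laws of coalition ability, including monotonicity in the coalition.

Their agents have perfect recall, so the knowledge to be pooled keeps growing. After $n$ rounds, reciting all observations takes $O(n)$ bits. Often much less is needed, since the members only want to learn one fact, such as where a ball is hidden or whether they can enforce a goal. This raises a question which, as far as we know, has not been studied: *in a fixed finite game, how can the amount of communication that a coalition needs grow with the length of the play?*

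One might expect a short list of answers. The histories satisfying a formula form a regular language, and Tesson and Thérien [15] proved that the deterministic two-party communication complexity of a regular language is always $O(1)$, $\Theta(\log n)$ or $\Theta(n)$. In their model, however, any input of one party can occur with any input of the other. Members of a coalition watch the same play, so their observations are correlated.

This correlation changes the answer completely. We prove two results, both for deterministic protocols and worst-case cost. Theorem 1 realizes, up to a constant factor, every efficiently computable function that meets one of two growth conditions. Its examples range from $\log^*n$ to $n^{0.99}\log n$. Theorem 2 characterizes the growth exponents of all finite games, coalitions and formulas; some of these exponents are not computable. All our examples are shell games with one shuffler and two guessers.

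Section 2 presents a game of cost $\Theta(\sqrt n)$. Section 3 defines the cost and relates it to graph colouring. Section 4 proves the two theorems. Section 5 compares them with earlier work, and Section 6 lists what remains open.

## 2 A Motivating Example

The shell game of [10] has a shuffler $s$ and two guessers $g_1,g_2$, and one bit from $g_1$ lets $g_2$ pick the correct shell. In the following variant the evidence arrives over many rounds.

**Example 1.** In each round the shuffler privately deals each guesser a card marked 0 or 1. He also announces publicly where one *packet* of cards ends and the next begins. When he stops, one of two things must be true.

- The two rows of cards are identical. Then the ball is under the left shell.
- The rows differ somewhere in every packet, and they differ in the first card of at least one packet. Then the ball is under the right shell.

Guesser $g_2$ now picks a shell.

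Finitely many states suffice to enforce these rules, and the coalition $\{g_1,g_2\}$ can always win once the dealing has stopped. Suppose it stopped after $n$ cards. If some packet has at most $\sqrt n$ cards, $g_1$ reads out that packet. Otherwise there are fewer than $\sqrt n$ packets, and she reads out their first cards. In both cases $g_2$ learns where the ball is from at most $\sqrt n$ bits.

We will see that this is optimal up to a constant factor, so a rate outside the list of [15] already occurs here. Other rates will come from rules that make a packet useful only if its dimensions pass a computation.

## 3 The Framework

We first recall the semantics, then define the cost and establish its basic properties. Logarithms are binary, and $\|m\|$ denotes the number of binary digits of $m$.

### 3.1 ATL with Knowledge Sharing

An *imperfect information concurrent game structure* (iCGS) $M$ has finite sets of agents, states and actions, and a valuation of the atoms. Each agent has a nonempty set of available actions at each state, and each joint action determines the next state. Each agent $i$ has an equivalence relation $R_i$ on states, and has the same available actions at $R_i$-equivalent states.

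A *history* of length $n$ is a sequence $w_0\xrightarrow{\alpha_1}w_1\cdots\xrightarrow{\alpha_n}w_n$ of transitions. It may start at any state. The *view* of agent $i$ is the sequence of the $R_i$-classes of its states and of her own actions. We write $h\approx_Gh'$ if every member of $G$ has the same view of $h$ as of $h'$.

Formulas are built from atoms by Boolean connectives and by $\langle\langle G\rangle\rangle\theta$, where $G$ is a nonempty set of agents and $\theta$ is $\bigcirc\varphi$, $\Box\varphi$ or $\varphi\,\mathcal U\psi$. A strategy for $G$ assigns to each history available actions for the members of $G$, and assigns the same actions to $\approx_G$-equivalent histories. The formula $\langle\langle G\rangle\rangle\theta$ holds at $h$ if one strategy ensures $\theta$ on all its outcomes from all histories $h'\approx_Gh$.

Distributed knowledge $D_G\varphi$ abbreviates $\langle\langle G\rangle\rangle\varphi\,\mathcal U\varphi$. It holds at $h$ iff $\varphi$ holds at every $h'\approx_Gh$. This is the semantics of [10], where truth at a stage of a path depends only on the history up to that stage.

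### 3.2 The Cost of Sharing

We use the standard notion of a deterministic protocol [11].

**Definition 1.** A *protocol* for $G$ at stage $n$ is a finite binary tree. Each inner node belongs to a member of $G$, who broadcasts a bit determined by her view and thereby selects a child. Each leaf is labelled true or false. The protocol *decides* $D_G\varphi$ if every history of length $n$ leads to a leaf labelled with the truth value of $D_G\varphi$ at that history.

**Definition 2.** The *cost* $C_{M,G,\varphi}(n)$ is the least $t$ such that, at each stage $j\le n$, some protocol of depth at most $t$ decides $D_G\varphi$. The *exponent* of $(M,G,\varphi)$ is
$$\limsup_{n\to\infty}\frac{\log(1+C_{M,G,\varphi}(n))}{\log n}.$$

Since $\langle\langle G\rangle\rangle\theta$ is equivalent to $D_G\langle\langle G\rangle\rangle\theta$ [10, Proposition 3], this includes the cost for a coalition of finding out what it can enforce.

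For two members, protocols have the *rectangle property*: if the pairs of views $(x,y)$ and $(x',y')$ lead to the same leaf, then so does $(x,y')$.

### 3.3 Properties of the Cost

The first proposition gives the only restrictions on the cost that we will need. Its proof is the usual subset construction for communicating coalitions [7].

**Proposition 1.** $C_{M,G,\varphi}(n)$ is $O(n)$, and it is computable from $M$, $G$, $\varphi$ and $n$.

*Proof.* Broadcasting all views takes $O(n)$ bits. At each stage there are finitely many protocols of a given depth. It therefore suffices to decide the truth of a formula at a history. By induction on the formula, we construct a deterministic finite automaton that reads a history and does this. Atoms and Boolean connectives are immediate.

For $\langle\langle G'\rangle\rangle\theta$, let the *position* of a history consist of its last state and the states of the automata for the arguments of $\theta$. A subset automaton computes the set of positions of the histories $h'\approx_{G'}h$. The truth of $\langle\langle G'\rangle\rangle\theta$ at $h$ depends only on this set.

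To find the winning sets, add to each position a flag recording whether $\theta$ is pending, fulfilled or violated. The last two values are permanent. The coalition is now a single player with imperfect information and a safety or reachability objective. By König's lemma, a strategy fulfils a reachability objective on all outcomes iff it has fulfilled it on all of them by some common stage. So both kinds of objective reduce to finite perfect-information games on sets of flagged positions [13], which can be solved effectively. ∎

We next describe a family of games generalizing Example 1. A *regular graph* $E$ over a finite alphabet $\Sigma$ is a symmetric irreflexive relation between words of equal length that is regular as a language over $\Sigma\times\Sigma$. We write $E_n$ for the resulting graph on $\Sigma^n$, and $\chi$ for the chromatic number.

**Definition 3.** Given $E$, take a complete deterministic automaton over $\Sigma\times\Sigma$ with two disjoint sets of states, $F_=$ and $F_E$, that recognize equality and $E$ respectively. Add to $F_E$ an unreachable state $*$ that loops on every letter. The *shell game* $M_E$ has agents $s,g_1,g_2$ and the following states.

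- At *start*, the shuffler chooses $(a,b)\in\Sigma^2$. The next state is $(p,a,b)$, where $p$ is the state of the automaton after reading $(a,b)$.
- At a *dealing state* $(p,a,b)$, he may choose a further pair, which updates the triple in the same way. If $p\in F_=$ he may instead stop and move to $w_L$. If $p\in F_E$ he may stop and move to $w_R$.
- At $w_L$ and $w_R$, guesser $g_2$ picks the left or the right shell. The game moves to an absorbing state *win* if her choice matches the state, and to an absorbing state *lose* otherwise.

Agents not mentioned have a single idle action. The shuffler distinguishes all states. Guesser $g_1$ confuses dealing states with the same $a$, and $g_2$ those with the same $b$. Both confuse $w_L$ with $w_R$, and they distinguish all other pairs of states. The atom $\mathit{left}$ holds only at $w_L$, and $\mathit{win}$ only at *win*.

The *cost of $M_E$* is $C_E=C_{M_E,G,\mathit{left}}$ for $G=\{g_1,g_2\}$.

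Call a history *complete* if it begins at *start* and ends at $w_L$ or $w_R$. The next proposition adapts the classical link between zero-error communication and colouring [17].

**Proposition 2.** For all $n\ge1$,
$$\max_{j\le n}\log\chi(E_j)\ \le\ C_E(n+1)\ \le\ \max_{j\le n}\log\chi(E_j)+3 .$$

*Proof.* First, $D_G\mathit{left}$ is false at every incomplete history. This is clear if the history does not end at $w_L$. If it does, it never visits *start*. Replacing each automaton state in it by $*$, and $w_L$ by $w_R$, gives a $\approx_G$-equivalent history.

At a complete history of length $j+1$, the two views amount to words $x,y\in\Sigma^j$ that are equal or adjacent, and all such pairs occur. There $D_G\mathit{left}$ holds iff $x=y$.

For the upper bound, $g_1$ says whether the history is complete, which she can see. If it is, she announces the colour of $x$ in an optimal colouring of $E_j$. Then $g_2$ says whether $y$ has that colour.

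For the lower bound, take a protocol for stage $j+1$ and colour $x$ by the leaf reached on $(x,x)$. If adjacent words $x,y$ had the same colour, then $(x,y)$ would reach that leaf too and receive the wrong answer. So there are at least $\chi(E_j)$ leaves. ∎

At every complete history, $\langle\langle G\rangle\rangle\bigcirc\mathit{win}$ holds. Any exchange that lets $g_2$ pick the correct shell becomes a protocol for $D_G\mathit{left}$ with two more bits, one for completeness and one for her choice. Hence $C_E$ is also, up to an additive constant, the communication needed to *use* this ability.

**Example 1 (continued).** For $u\in\{0,1\}^t$, consider the row of $t$ packets whose $j$-th packet is the bit $u_j$ followed by the whole word $u$. Any two of these $2^t$ rows differ in every packet and in some first card. They form a clique on rows of length $t(t+1)$, so the cost is $\Theta(\sqrt n)$.

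Cliques will not suffice for our lower bounds, so we use the *fractional chromatic number* $\chi^*(H)$. This is the largest total weight of a nonnegative weighting of the vertices in which every independent set has weight at most 1. It is at most $\chi(H)$, and it does not increase on passing to a subgraph. We need two facts about finite graphs.

**(F1)** Let $H^{\vee k}$ be the graph on $k$-tuples of vertices in which two tuples are adjacent if they are adjacent in *some* coordinate. Then $\chi^*(H^{\vee k})\ge\chi^*(H)^k$. Indeed, every independent set lies in a product of independent sets, so the product weighting works.

**(F2)** Let $H\times H'$ be the graph on pairs of vertices in which two pairs are adjacent if they are adjacent in *both* coordinates. Then $\chi^*(H\times H')=\min\{\chi^*(H),\chi^*(H')\}$. This is a theorem of Zhu [19].

## 4 The Characterization of Growth Rates

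In this section we construct shell games of prescribed cost. Target functions map positive integers to reals that are at least 1.

**Definition 4.** A function $f$ is *feasible* if a positive integer within a constant factor of $f(n)$ can be computed in time polynomial in $\|n\|$. It has *growth in $[a,a']$* if there is a constant $\kappa\ge1$ such that
$$\kappa^{-1}(n'/n)^{a}\ \le\ f(n')/f(n)\ \le\ \kappa\,(n'/n)^{a'}\qquad\text{for all }n\le n'.$$
A regular graph $E$ *realizes* $f$ if
$$\log\chi(E_n)=O(f(n))\qquad\text{and}\qquad\max_{j\le n}\log\chi^*(E_j)=\Omega(f(n)).$$

All three notions are unaffected by changing $f$ by a bounded factor. So we may assume that a feasible function is integer-valued and computable in polynomial time. By Proposition 2, if $E$ realizes a function $f$ with growth in $[0,1]$, then $C_E=\Theta(f)$.

A finite automaton cannot check an arithmetic condition on the dimensions of a packet. It can check one step of a computation, and we will arrange that successful computations close into odd cycles. The following product turns such cycles into cost.

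The *odd product* of graphs $H_1,\dots,H_k$ has the tuples $(x_1,\dots,x_k)$ with $x_j\in H_j$ as vertices. Two tuples are adjacent if they are equal or adjacent in each coordinate, and the number of coordinates in which they are adjacent is odd.

**Proposition 3.**

1. Suppose each $H_j$ is a finite forest, or a finite graph with exactly one cycle, of odd length $\ell_j$. Let $\sigma$ be the sum of $1/\ell_j$ over the graphs with a cycle. Then the odd product has $\chi\le3^{1+6\sigma}$.
2. The odd product of $k$ cycles of odd length $\ell\ge3$ has $\chi^*\ge\frac13e^{k/(32\ell)}$.

*Proof.* 1. Put $e_j=1/(2\ell_j)\le1/6$ if $H_j$ has a cycle, and $e_j=0$ otherwise. There is a map $\vartheta_j$ from $H_j$ to the circle $\mathbb R/\mathbb Z$ that changes along every edge by $1/2$, with an error of at most $e_j$. To obtain it, send the $i$-th vertex of the cycle to $i(\ell_j-1)/(2\ell_j)$, which is consistent because $\ell_j$ is odd. The other edges lie on no cycle, so along them the change can be made exactly $1/2$.

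Partition the coordinates into groups, each with $\sum e_j\le1/6$, merging groups for as long as this is possible. At most one group then has sum at most $1/12$. So there are at most $1+6\sigma$ groups.

Colour a tuple $x$ by recording, for each group, which of the arcs $[0,\frac13)$, $[\frac13,\frac23)$, $[\frac23,1)$ contains the sum of $\vartheta_j(x_j)$ over that group. If two tuples are adjacent, some group contains an odd number of the coordinates in which they differ. The two sums for this group are at distance at least $1/2-1/6=1/3$ on the circle, so they lie in different arcs.

2. Identify the cycle with $\mathbb Z_\ell$, and let $A\subseteq\mathbb Z_\ell^k$ be a nonempty independent set. Using the uniform weighting, it suffices to prove $|A|\le3\ell^ke^{-k/(32\ell)}$.

Let $S$ be the matrix of the shift $x\mapsto x+1$ on $\mathbb Z_\ell$, and put $X(t)=(I+tS)^{\otimes k}$. The entry of $X(t)$ at $(x,y)$ is $t^r$ if $y-x\in\{0,1\}^k$ has exactly $r$ ones, and is $0$ if $y-x\notin\{0,1\}^k$. For $x,y\in A$, only even $r$ can occur. Hence the principal minor
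$$p(t)=\det X(t)_{A,A}$$
is an even polynomial. Moreover $p(0)=1$ and $\deg p\le k|A|$.

Let $U$ be the set of complex $\ell$-th roots of unity, which are the eigenvalues of $S$. A change of basis independent of $t$ makes $X(t)$ diagonal, with entries
$$d_u(t)=\prod_{j=1}^k(1+tu_j),\qquad u\in U^k.$$
By the Cauchy–Binet formula, $p$ is a linear combination, with constant coefficients, of the products $\prod_{u\in B}d_u$ over the sets $B\subseteq U^k$ of size $|A|$.

For $\zeta\in U$, let $\nu_\zeta(u)$ be the number of coordinates of $u$ equal to $\zeta$. This is the order of vanishing of $d_u$ at $-1/\zeta$. Put
$$\mu=\min_{|B|=|A|}\ \sum_{u\in B}\nu_\zeta(u),$$
which by symmetry does not depend on $\zeta$. Then $p$ vanishes to order at least $\mu$ at each point $-1/\zeta$. Being even, it does so at each point $1/\zeta$ as well. These $2\ell$ points are distinct because $\ell$ is odd. Therefore $2\ell\mu\le k|A|$.

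Fix $\zeta$ and a minimizing set $B$. The mean of $\nu_\zeta$ on $B$ is at most $k/(2\ell)$. By Markov's inequality, at least $|A|/3$ elements of $B$ satisfy $\nu_\zeta(u)\le3k/(4\ell)$.

For uniformly random $u\in U^k$, the variable $\nu_\zeta(u)$ is binomial with mean $k/\ell$. By the Chernoff bound, it is at most $3k/(4\ell)$ with probability at most $e^{-k/(32\ell)}$. Thus $|A|/3\le\ell^ke^{-k/(32\ell)}$. ∎

Intuitively, any number of forests together cost a constant, while each cycle of length $\ell$ costs about $1/\ell$ bits. The two clauses have the same dependence on $\ell$, and this is what will give costs that are exact up to a constant factor.

We now build the graphs to which the product is applied.

**Proposition 4.** Let $f$ be integer-valued and computable in time polynomial in $\|n\|$. There are constants $c,\kappa_1,m_0$, an alphabet $\Delta$, and graphs $H_{b,m}$ on $\Delta^m$ for $1\le b\le m$, such that the following hold with $T(m)=\|m\|^c$.

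1. A finite automaton reading the words $1^b0^{m-b}$, $z$ and $z'$ in parallel decides whether $z$ and $z'$ are adjacent in $H_{b,m}$.
2. $H_{b,m}$ has at most one cycle. If it has one, then its length is odd and lies between $T(m)$ and $\kappa_1T(m)$, and
$$b\le f\big(b\,m\,T(m)\big).\tag{1}$$
3. If $m\ge m_0$ and (1) holds, then $H_{b,m}$ has a cycle.

The automaton can be computed from a program for $f$ and the degree of its time bound.

*Proof.* We use a deterministic Turing machine on a multi-track tape of $m$ cells, with one additional instruction. In a single step, *halving* a track erases the first, third, fifth, … of the marks on that track. It reports the parity of the number of marks there were, and whether any remain. Like an ordinary step, this can be checked by a finite automaton that reads the two configurations in parallel.

The initial configuration for $(b,m)$ has marks in the first $b$ cells of one track and in all $m$ cells of another. By repeated halving, the machine obtains $b$ and $m$ in binary. It then tests (1), and rejects if the test fails.

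The number $bmT(m)$ has $O(\|m\|)$ digits. So all this takes $O(\|m\|^{c_0})$ steps, where the integer $c_0\ge2$ does not depend on $c$. Set $c=c_0$. After a successful test, the machine idles in nested loops for at least $T(m)$ and at most $O(T(m))$ steps. It then enters an accepting state and idles there.

Add a clock track with a single marker, which starts in cell 1 and moves one cell to the right at each step. There is one exception, the *reset*: if the machine is in the accepting state and the clock is in an odd cell beyond the first, the successor is the initial configuration for $(b,m)$. A word has no successor if it is not a configuration, if it is rejecting, or if the head or the clock would leave the tape.

Let $H_{b,m}$ join each word to its successor. No word is its own successor, and clause 1 holds.

Since each word has at most one successor, the edges of any cycle of $H_{b,m}$ all point the same way around it. The clock cannot advance forever, so the cycle contains a reset, and hence the initial configuration. The cycle is therefore the run from that configuration. It follows that the cycle is unique and that (1) holds. Its length is the position of the clock at the reset, which is odd and lies between $T(m)$ and $\kappa_1T(m)$ for a suitable $\kappa_1$. This proves clause 2.

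Finally, choose $m_0$ so that $\kappa_1T(m)<m$ for all $m\ge m_0$. Then a successful run fits on the tape, which proves clause 3. ∎

**Proposition 5.** Every feasible function with growth in $[0,a]$, where $a<1/2$, is realized by a regular graph.

*Proof.* Take $f$ integer-valued, let $\kappa$ be its growth constant, and apply Proposition 4. A *block of shape $(b,m)$* is a word of length $m$ with two tracks. The first holds a *label* in $\{0,1\}^b$, padded with blanks. The second holds a vertex of $H_{b,m}$.

Consider words that are nonempty sequences of blocks, each followed by a separator. Two such words are adjacent in $E$ if

- they have the same sequence of shapes $(b_1,m_1),\dots,(b_k,m_k)$,
- their labels differ in every block, and
- their second tracks are adjacent in the odd product of the graphs $H_{b_j,m_j}$.

All other words are isolated. By Proposition 4(1), $E$ is a regular graph.

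*Upper bound.* No edge joins different sequences of shapes, so we may fix one such sequence, of total length $n$. Call block $j$ *cyclic* if $H_{b_j,m_j}$ has a cycle, and put $n_j=b_jm_jT(m_j)$. Every cyclic block satisfies $b_j\le f(n_j)$.

Suppose some cyclic block has $n_j\le n$. Then $b_j\le\kappa f(n)$, and the label of that block is a proper colouring with at most $2^{\kappa f(n)}$ colours.

Otherwise every cyclic block has $n_j>n$, and so $b_j\le f(n_j)\le\kappa(n_j/n)f(n)$. Substituting the value of $n_j$ gives
$$\frac1{T(m_j)}\le\kappa f(n)\,\frac{m_j}{n}.$$
Since $\sum_j m_j\le n$, the reciprocals of the cycle lengths sum to at most $\kappa f(n)$. Proposition 3(1), applied to the second tracks, gives a proper colouring with at most $3^{1+6\kappa f(n)}$ colours.

*Lower bound.* Given a large $n$, put $b=\lceil f(n)/\kappa\rceil$, and let $m$ be least with $bmT(m)\ge n$. Then $f(bmT(m))$ is an integer that is at least $f(n)/\kappa$, so (1) holds.

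We have $b=O(n^a)$ and hence $mT(m)=\Omega(n^{1-a})$. As $a<1/2$, this gives $m\ge\max\{b,m_0,2\}$ for large $n$. By the minimality of $m$, we also have $bmT(m)=O(n)$.

So $H_{b,m}$ has a cycle of odd length $\ell\le\kappa_1T(m)$. Put $k=32\ell(b+2)$. Consider the words made of $k$ blocks of shape $(b,m)$ in which all labels are equal and all second tracks lie on this cycle. Their length is $k(m+1)\le\kappa_2n$, for a constant $\kappa_2\ge1$.

These words span the graph $H\times H'$, where $H$ is complete on $2^b$ vertices and $H'$ is the odd product of $k$ cycles of length $\ell$. By Proposition 3(2), $\chi^*(H')\ge e^{b+2}/3\ge2^b$. By (F2),
$$\max_{j\le\kappa_2n}\log\chi^*(E_j)\ \ge\ b\ \ge\ f(n)/\kappa .$$
Apply this with $\lfloor n/\kappa_2\rfloor$ in place of $n$. Since $f(\lfloor n/\kappa_2\rfloor)=\Omega(f(n))$, the lower bound follows. ∎

This construction stops short of $\sqrt n$, because it repeats a label of $b$ bits more than $b$ times. To go higher, we generalize the packet rule of Example 1.

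**Proposition 6.** Let $P$ realize $n^\beta$, where $0<\beta\le1$, and let $Q$ realize a function $q$ with growth in $[0,1]$. Let $f(n)\to\infty$, and put $m=\lceil f(n)^{1/\beta}\rceil$. If
$$m=o(n)\qquad\text{and}\qquad q(m)=\Theta\big(mf(n)/n\big),$$
then some regular graph realizes $f$.

*Proof.* Consider words $u_1\#v_1\#\cdots u_k\#v_k\#$, where the $u_j$ are words over the alphabet of $P$, the $v_j$ are words over that of $Q$, and $\#$ is a new letter. Two such words are adjacent if their separators are in the same places, their $u_j$ are $P$-adjacent for every $j$, and their $v_j$ are $Q$-adjacent for some $j$. All other words are isolated. This is a regular graph.

For the upper bound, fix the places of the separators in a word of length $n$. If some $|u_j|\le m$, use the $P$-colour of that $u_j$. This takes $O(m^\beta)=O(f(n))$ bits.

Otherwise $k\le n/m$, and we use the tuple of the $Q$-colours of all the $v_j$. The growth condition gives $\log\chi(Q_r)=O(q(m)(1+r/m))$ uniformly in $r\ge0$. So the tuple takes
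$$O\big(q(m)(k+n/m)\big)=O\big(nq(m)/m\big)=O(f(n))$$
bits.

For the lower bound, let $n$ be large. Choose $r,r'\le m$ with $\log\chi^*(P_r)=\Omega(m^\beta)$ and $\log\chi^*(Q_{r'})=\Omega(q(m))$. Put $k=\lfloor n/(2m+2)\rfloor$, which is $\Theta(n/m)$.

The words with $u_1=\dots=u_k$ of length $r$ and all $v_j$ of length $r'$ have a common length of at most $n$. They span $P_r\times Q_{r'}^{\vee k}$. By (F1) and (F2), this graph has
$$\log\chi^*=\Omega\big(\min\{m^\beta,\ kq(m)\}\big)=\Omega(f(n)).\qquad\blacksquare$$

We can now prove the first main result.

**Theorem 1.** For every $\gamma\in(0,1)$ there is $\varepsilon_\gamma>0$ such that the following holds. Let $f$ be a feasible function that has either

1. growth in $[0,a]$ for some $a<1/2$, or
2. growth in $[\gamma-\varepsilon_\gamma,\gamma+\varepsilon_\gamma]$ for some $\gamma\in(0,1)$.

Then some shell game has cost $\Theta(f(n))$.

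*Proof.* By Proposition 2 it suffices to realize $f$. Case 1 is Proposition 5.

For case 2, call $\gamma\in(0,1)$ *good* if there is a positive $\varepsilon<\min\{\gamma,1-\gamma\}$ such that every feasible function with growth in $[\gamma-\varepsilon,\gamma+\varepsilon]$ is realized. We show in three steps that every $\gamma$ is good.

*Step 1: the functions $n$ and $n^{1-1/d}$, for integers $d\ge1$, are realized.* Inequality of binary words of equal length realizes $n$. The case $d=1$ is covered by Proposition 5. To pass from $d$ to $d+1$, apply Proposition 6 with $\beta=1$, $q(n)=n^{1-1/d}$ and $f(n)=n^{d/(d+1)}$. Both $q(m)$ and $mf(n)/n$ are $\Theta(n^{(d-1)/(d+1)})$.

*Step 2: if $\beta\in(\gamma,1]$ is rational, $n^\beta$ is realized, and $\alpha=1+\beta-\beta/\gamma$ is good, then $\gamma$ is good.* Let $f$ be integer-valued and computable in polynomial time, with growth in $[\gamma-\varepsilon,\gamma+\varepsilon]$, where $\varepsilon<\min\{\gamma,\beta-\gamma\}$. Let $N(m)$ be the least power of two with $f(N(m))\ge m^\beta$, and put
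$$q(m)=\max\{1,\ m^{1+\beta}/N(m)\}.$$

Since $\gamma-\varepsilon>0$, the number $N(m)$ is bounded by a polynomial in $m$. It can be found with $O(\|m\|)$ evaluations of $f$, so $q$ is feasible.

By minimality, $f(N(m))=\Theta(m^\beta)$. As $N$ is nondecreasing, the growth condition on $f$ shows that $N$ has growth in $[\beta/(\gamma+\varepsilon),\beta/(\gamma-\varepsilon)]$. Hence $m^{1+\beta}/N(m)$ has growth in
$$\Big[1+\beta-\frac{\beta}{\gamma-\varepsilon},\ \ 1+\beta-\frac{\beta}{\gamma+\varepsilon}\Big].$$
Choose $\varepsilon$, independently of $f$, so small that this interval lies inside one witnessing that $\alpha$ is good. Then $m^{1+\beta}/N(m)$ tends to infinity. So $q$ has growth in the same interval, and is realized.

Now let $m=\lceil f(n)^{1/\beta}\rceil$. Then $m=O(n^{(\gamma+\varepsilon)/\beta})=o(n)$. Also $f(N(m))=\Theta(f(n))$, which forces $N(m)=\Theta(n)$ because $\gamma-\varepsilon>0$. Thus $q(m)=\Theta(mf(n)/n)$, and Proposition 6 shows that $f$ is realized.

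*Step 3: for each $d\ge2$, every $\gamma\in(0,1-1/d)$ is good.* For $d=2$ this is Proposition 5. Assume it for $d$, and let $1-1/d\le\gamma<1-1/(d+1)$.

If $\gamma>1-1/d$, take $\beta=1$, so that $\alpha=2-1/\gamma$. If $\gamma=1-1/d$, take $\beta=d/(d+1)$, so that $\alpha=1-d/(d^2-1)$. In both cases $\beta>\gamma$ and $0<\alpha<1-1/d$. By Steps 1 and 2, $\gamma$ is good. ∎

The first case covers $\log^*n$, $\log\log n$, $(\log n)^2$ and $2^{\sqrt{\log n}}$, with the values at small $n$ adjusted to be at least 1. It also covers functions that alternate between long plateaus and stretches of polynomial growth. The second case covers $n^{1/\pi}$, and $n^\gamma(\log n)^r$ for all rational $\gamma\in(0,1)$ and all rational $r$.

In each of these games, one message from $g_1$ and a one-bit reply attain the bound. No amount of further interaction improves it by more than a constant factor.

Our second main result describes the exponents exactly. Following [18], a real number is *$\Pi_2$* if it is the limit superior of a computable sequence of rationals. This class contains all computable reals, and also reals that are not even limits of computable sequences [18].

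**Theorem 2.** For a real number $\gamma$, the following are equivalent.

1. $\gamma$ is the exponent of $(M,G,\varphi)$ for some iCGS $M$, coalition $G$ and formula $\varphi$.
2. $\gamma$ is the exponent of $(M_E,\{g_1,g_2\},\mathit{left})$ for some shell game $M_E$.
3. $\gamma$ is a $\Pi_2$ real in $[0,1]$.

*Proof.* Clause 2 trivially implies clause 1.

Assume clause 1. By Proposition 1, $\gamma\in[0,1]$, and from $n\ge2$ we can compute a rational within $1/n$ of $\log(1+C_{M,G,\varphi}(n))/\log n$. This gives clause 3.

Assume clause 3. The values $0$ and $1$ come from the functions $1$ and $n$, which are realized by Step 1 above. So let $0<\gamma<1$, and write $\gamma=\limsup_jr_j$ for a computable sequence of rationals $r_0,r_1,\dots$. We may assume $\varepsilon_\gamma<\gamma$.

Choose rationals $u<\gamma<v$ within $\varepsilon_\gamma/3$ of $\gamma$, and clip every $r_j$ to $[u,v]$. Then slow the sequence down: replace $r_j$ by the last term that a fixed machine enumerating the sequence has printed within $j$ steps, or by $u$ if there is none. Neither change affects the limit superior, and $r_j$ is now computable in time polynomial in $j$.

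Let $\lambda$ be the piecewise linear function with nodes $\lambda(0)=0$ and $\lambda(2^j)=2^jr_j$ for $j\ge0$. Its slopes are $r_0$ and the numbers $2r_{j+1}-r_j$, all of which are within $\varepsilon_\gamma$ of $\gamma$. Hence
$$f(n)=2^{\lambda(\log n)}$$
has growth in $[\gamma-\varepsilon_\gamma,\gamma+\varepsilon_\gamma]$. It is feasible, being within a constant factor of $2^{\lfloor\lambda(\|n\|)\rfloor}$.

On $[2^j,2^{j+1}]$, the ratio $\lambda(t)/t$ moves monotonically from $r_j$ to $r_{j+1}$. So $\limsup_n\log f(n)/\log n=\gamma$. Theorem 1 gives a shell game of cost $\Theta(f)$, and its exponent is $\gamma$. ∎

Thus the two elementary restrictions of Proposition 1 account for every constraint on the exponent. Larger coalitions and nested strategic operators produce no exponent beyond those of two guessers looking for a ball.

The construction also has consequences at the bottom of the scale.

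**Corollary 1.**

1. For every computable, nondecreasing and unbounded function $g$ on the positive integers with positive integer values, some shell game has a cost that is unbounded and $O(g(n))$.
2. Deciding whether $C_{M,G,\varphi}$ is bounded is $\Sigma^0_2$-complete, even for shell games.

*Proof.* Let $Z$ be a Turing machine that emits a signal at some of its steps. Let $f_Z(n)$ be one plus the number of signals in its first $\|n\|$ steps. For $n\le n'$,
$$f_Z(n)\le f_Z(n')\le f_Z(n)+1+\log(n'/n),$$
so $f_Z$ has growth in $[0,1/4]$. It is computable in polynomial time, with a degree independent of $Z$. Propositions 2, 4 and 5 therefore produce, effectively from $Z$, a shell game of cost $\Theta(f_Z)$.

For clause 1, let $Z$ compute $g(1),g(2),\dots$ and signal whenever the value increases. Then $f_Z$ is unbounded and $f_Z\le g$.

For clause 2, the cost of this game is bounded iff $Z$ signals finitely often, which is a $\Sigma^0_2$-complete property. Membership in $\Sigma^0_2$ follows from Proposition 1. ∎

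## 5 Related Work

Coalitions that act on distributed knowledge appear in [7], [9] and [10]. Dima, Enea and Guelev [7] show that model checking is then decidable, whereas without sharing it is undecidable [8]. These works treat sharing as either free or forbidden. We keep the semantics of [10], and adapt its shell game, in order to measure the communication that the semantics presupposes.

The closest result on communication is that of Tesson and Thérien [15]. There, two parties hold alternate positions of a word, each position carrying a letter or nothing, and every combination of inputs is allowed. Only three deterministic rates occur, and the syntactic monoid determines which. Our setting differs in that the possible pairs of inputs are themselves restricted by a finite automaton. Theorems 1 and 2 show that no finite classification survives this change.

The connection between communication with correlated inputs and chromatic numbers goes back to Witsenhausen [17]. Barceló, Figueira and Morvan [4] establish a related connection between separating automatic relations and colouring automatic graphs. They use configuration graphs of Turing machines to prove undecidability results, and they recall Köcher's theorem that $k$-colourability of automatic graphs is undecidable. Corollary 1(2) is a result of that kind. Those results concern finitely many colours, while our theorems prescribe the rate at which the number of colours grows.

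Several ingredients of the proofs have precedents. The trade-off in Example 1 between the shortest packet and the number of packets is familiar from distance automata, where Simon [14] obtained the rates $n^{1/p}$. For max-plus automata, Colcombet, Daviaud and Zuleger [6] show that the corresponding exponents are rational and computable, in contrast with Theorem 2. Proposition 3(1) uses the circular colouring of an odd cycle [16]. Proposition 3(2) was suggested by the linear-algebraic bounds on the Sperner capacity of directed cycles [1, 5]; we count multiplicities of zeros to handle the parity condition.

Finally, embedding a machine in a finitely described object in order to prescribe its asymptotics is an established method. It has been used for the distributed time complexity of locally checkable problems [3]. It has also been used for growth invariants of subshifts of finite type, which Meyerovitch [12] characterizes by arithmetical classes of reals. The form of Theorem 2 follows that example.

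## 6 Conclusion

We have measured the communication behind the assumption that a coalition shares its knowledge. For two guessers in a finite game, the deterministic worst-case cost can be, up to a constant factor, any feasible function that meets one of the growth conditions of Theorem 1. The possible exponents are exactly the $\Pi_2$ reals in $[0,1]$.

Theorem 1 gives sufficient conditions only, and three questions remain. First, can a cost be $o(n)$ and still have exponent 1, as $n/\log n$ does? Second, how far apart can the lower and upper limits of $\log(1+C(n))/\log n$ be? Third, which rates occur when the guessers may use shared randomness and err with small probability? In our shell games the guessers only need to test equality, which is then cheap, so different games would be required.
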